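# How difficult must a cop-irreducible graph be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dickinson and de Zeeuw characterised the graphs which generate copositive matrices that are irreducible with respect to the positive semidefinite plus nonnegative cone. They observed numerically that semidefinite bounds on the stability number perform badly on these cop-irreducible graphs. We consider how much of this difficulty is forced.

For every connected α-critical graph which is not complete, we show that Schrijver's bound exceeds the stability number by at least $\sqrt5-2$. Up to vertex duplication, equality holds only for the pentagon and the icosahedron, of which only the pentagon is cop-irreducible.

We then give two limits to this result. If a non-complete graph on $n$ vertices is only required to generate a matrix that is irreducible with respect to the positive semidefinite cone, then the smallest possible gap is $2^{-\Theta(n)}$. Also, for each fixed stability number $\alpha\ge4$, there are cop-irreducible graphs generating extreme matrices whose gaps at levels $1,\dots,\alpha-3$ of the Peña–Vera–Zuluaga hierarchy are positive but exponentially small.

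**MSC:** 05C50, 05C69, 15B48, 90C22.

**Keywords:** α-critical, Copositive, Irreducible, Schrijver bound, Stability number.

## 1 Introduction

The stability number $\alpha(G)$ of a graph with adjacency matrix $A_G$ is the least $\lambda$ for which $\lambda(I+A_G)-E$ is copositive, where $E$ is the all-ones matrix [5]. Each graph therefore generates a copositive matrix
$$Z_G=\alpha(G)(I+A_G)-E.$$
Dickinson and de Zeeuw [6] proved that $Z_G$ is irreducible with respect to the positive semidefinite plus nonnegative cone exactly when $G$ is connected, α-critical and α-covered. They called these graphs cop-irreducible and proposed them as test instances. In their experiments, on at most thirteen vertices, the upper bounds $\nu^{(r)}(G)$ of Peña, Vera and Zuluaga [16] tended to be worse for cop-irreducible graphs than for random ones. In this paper we ask what can be guaranteed about the gap
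$$\gamma_r(G)=\nu^{(r)}(G)-\alpha(G)$$
for all such graphs, of any size.

The bound $\nu^{(0)}$ is Schrijver's strengthening [17] of the Lovász number. Earlier work has mainly considered how large such gaps can be, see e.g. [9], or when they vanish. The closest result to ours is due to Laurent and Vargas [13], who showed that an α-critical graph has $\gamma_0=0$ if and only if it is a disjoint union of complete graphs. For the higher levels, Baek and Vargas [3] recently proved that $\gamma_{\alpha(G)-1}(G)=0$ for every graph, and there are graphs for which no lower level is exact [18]. None of these results determines how small a positive gap can be.

Our main result, proven in Section 3, is that $\gamma_0(G)\ge\sqrt5-2$ for every connected α-critical graph which is not complete. This is a sharp quantitative form of the theorem of Laurent and Vargas. We find all cases of equality, and show that every other such graph has $\gamma_0(G)\ge2-\sqrt3$. In particular the pentagon, which generates the Horn matrix, is the unique easiest non-complete cop-irreducible graph, up to vertex duplication.

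In Section 4 we assume only irreducibility with respect to the positive semidefinite cone. For non-complete graphs on $n\ge780$ vertices, the smallest value of $\gamma_0$ then lies between $3^{-n/2}/n$ and $2^{4-n/360}$.

In Section 5 we show that at every level $r\ge1$ the positive gaps of cop-irreducible graphs accumulate at zero, even when $Z_G$ is extreme. Level zero is thus the only level at which they are bounded away from zero.

### Notation

We write $\mathcal{COP}^n$, $\mathcal{PSD}^n$ and $\mathcal N^n$ for the cones of copositive, positive semidefinite and nonnegative symmetric matrices of order $n$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_i$, and $e_{\mathcal A}=\sum_{i\in\mathcal A}e_i$. The closed neighbourhood of a vertex or vertex set is $N_G[\cdot]$. Adjacency and non-adjacency always refer to distinct vertices. Two vertex sets are *anticomplete* if they are disjoint and no edge joins them.

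## 2 Graphs and approximations

A graph is *α-critical* if deleting any edge increases its stability number. Equivalently, every edge $ab$ has a *witness*, by which we mean a stable set of cardinality $\alpha(G)-1$ anticomplete to $\{a,b\}$. A graph is *α-covered* if every non-adjacent pair lies in a maximum stable set. *Duplicating* a vertex means adding a new vertex with the same closed neighbourhood. This does not change the stability number, nor whether the graph is connected, α-critical or α-covered [6, Lemma 10].

A copositive matrix is *irreducible* with respect to a cone if no nonzero member of the cone can be subtracted from it without losing copositivity. It is *extreme* if, whenever it is a sum of two copositive matrices, both are multiples of it.

The closed cone $\mathcal Q_n^r$ consists of the symmetric matrices $M$ for which
$$(\mathbf 1^\top x)^r\,x^\top Mx=\sum_{\beta\in\mathbb N^n,\ |\beta|=r}x^\beta\,x^\top(P_\beta+N_\beta)x \tag{1}$$
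for some $P_\beta\in\mathcal{PSD}^n$ and $N_\beta\in\mathcal N^n$. The bound $\nu^{(r)}(G)$ is the least $\lambda$ with $\lambda(I+A_G)-E\in\mathcal Q_n^r$. We have $\gamma_0\ge\gamma_1\ge\dots\ge0$.

The results of this section are standard, and we include short proofs for convenience. The first is a form of the vector descriptions in [12, 14].

**Lemma 1.** *We have $\nu^{(0)}(G)\le\lambda$ if and only if there are unit vectors $v_i$, $i\in V(G)$, and a vector $h$ such that $\|h\|^2\le\lambda$, $h^\top v_i\ge1$ for all $i$, and $v_i^\top v_j\le0$ for all non-adjacent $i,j$.*

*Proof.* Suppose that $\lambda(I+A_G)-E=P+N$ with $P\in\mathcal{PSD}^n$ and $N\in\mathcal N^n$. We may move the diagonal of $N$ into $P$. Writing $P$ as the Gram matrix of vectors $p_i$, we take $v_i=(p_i,1)/\sqrt\lambda$ and $h=(0,\sqrt\lambda)$.

Conversely, let $M$ be the Gram matrix of the $v_i$ and let $b_i=h^\top v_i$. Then
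$$\lambda(I+A_G)-E=(\lambda M-bb^\top)+(bb^\top-E)+\lambda(I+A_G-M).$$
The first term is positive semidefinite by the Cauchy–Schwarz inequality, and the other two are nonnegative. □

Given such vectors and a stable set $\mathcal S$, put $h_{\mathcal S}=h-\sum_{i\in\mathcal S}v_i$. Expanding gives
$$\|h_{\mathcal S}\|^2\le\lambda-|\mathcal S|,\qquad h_{\mathcal S}^\top v_j\ge1+\sum_{i\in\mathcal S}|v_i^\top v_j|\quad\text{for all }j\notin N_G[\mathcal S].\tag{2}$$

**Lemma 2.** *The following hold for graphs with at least one vertex.*

1. *If $\mathcal S$ is stable, then $\nu^{(0)}(G-N_G[\mathcal S])\le\nu^{(0)}(G)-|\mathcal S|$.*
2. *If the vertices can be given unit vectors whose inner products on non-adjacent pairs are at most $-\tau<0$, then $\nu^{(0)}(G)\le1+1/\tau$.*
3. *Vertex duplication does not change $\nu^{(0)}$.*
4. *A graph covered by $q$ cliques has $\nu^{(0)}\le q$.*
5. *If two graphs have $\nu^{(0)}\le\lambda$, then so does their complete join.*

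*Proof.* Statement 1 follows from (2). For statement 2, take $P$ to be the Gram matrix divided by $\tau$. For statement 3, give a duplicate the vector of its original. For statement 4, give the cliques the vectors $e_1,\dots,e_q$ and take $h=\mathbf 1$. For statement 5, scale both vectors $h$ to length $\sqrt\lambda$, and rotate one representation so that they coincide. □

**Lemma 3** ([10, 16]). *If, for every vertex $i$, the graph $G-N_G[i]$ has a vertex and satisfies $\nu^{(0)}(G-N_G[i])\le\lambda-1$, then $\nu^{(1)}(G)\le\lambda$.*

*Proof.* Let $G_i$ be the disjoint union of $G-N_G[i]$ and the complete graph on $N_G[i]$. Give this complete graph a new orthogonal unit vector, and add the same vector to $h$. This shows that $\nu^{(0)}(G_i)\le\lambda$. Now
$$(\mathbf 1^\top x)\,x^\top(\lambda(I+A_G)-E)x=\sum_ix_i\,x^\top(\lambda(I+A_{G_i})-E)x+\lambda\sum_ix_i\,x^\top(A_G-A_{G_i})x.$$
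The last sum is twice the sum of $x_ix_jx_k$ over the triples inducing exactly two edges, so its coefficients are nonnegative. □

## 3 A sharp lower bound for α-critical graphs

The graph of the icosahedron has twelve vertices. Deleting the closed neighbourhood of a vertex $v$ leaves a 5-wheel centred at the antipode of $v$, so the stability number is three. Every edge is on the rim of such a wheel, and $v$ together with the rim vertex opposite that edge is a witness. The icosahedron is thus α-critical. It is not α-covered, as an antipodal pair lies in no stable triple.

The following is our main theorem. Its proof will take up the rest of this section.

**Theorem 4.** *Let $G$ be connected, α-critical and not complete. If $G$ is obtained from $C_5$ or the icosahedron by zero or more vertex duplications, then $\gamma_0(G)=\sqrt5-2\approx0.236$. Otherwise $\gamma_0(G)\ge2-\sqrt3\approx0.268$.*

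**Corollary 5.** *If $Z_G$ is irreducible with respect to $\mathcal N^n$ and $G$ is not a disjoint union of complete graphs, then $\gamma_0(G)\ge\sqrt5-2$. A cop-irreducible graph has $\gamma_0(G)=\sqrt5-2$ if and only if it is obtained from $C_5$ by zero or more vertex duplications.*

*Proof.* By [6, Lemma 4], irreducibility with respect to $\mathcal N^n$ implies that $G$ is α-critical, and hence so are its components. Let $H$ be a non-complete component. Applying Lemma 2(1) to a maximum stable set of the other components gives $\gamma_0(G)\ge\gamma_0(H)\ge\sqrt5-2$. The second statement holds because duplications of the icosahedron are not α-covered. □

From now on in this section $G$ is α-critical, $\alpha=\alpha(G)$ and $\varepsilon=\gamma_0(G)\le1$. We fix vectors as in Lemma 1 with $\lambda=\alpha+\varepsilon$, and write
$$\langle i,j\rangle=v_i^\top v_j,\qquad\kappa=\frac{1-\varepsilon}{1+\varepsilon}.$$
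We first show that adjacent vertices have close vectors. The second inequality below will let us deal with the negative inner products that Schrijver's bound permits.

**Lemma 6.** *Let $\mathcal S$ be a witness of the edge $ab$. Then $\langle a,b\rangle\ge\kappa$, and moreover $\langle a,b\rangle+\langle a,y\rangle\ge\kappa$ for every $y\in\mathcal S$.*

*Proof.* Let $\delta=\sum_{y\in\mathcal S}|\langle a,y\rangle|$. From (2),
$$4+4\delta\le\big(h_{\mathcal S}^\top(v_a+v_b)\big)^2\le(1+\varepsilon)(2+2\langle a,b\rangle).$$
Therefore $\langle a,b\rangle\ge\kappa+2\delta/(1+\varepsilon)\ge\kappa+\delta$. □

By a *pentagon* we mean an induced 5-cycle. We call it *tight* if it is anticomplete to some stable set of cardinality $\alpha-2$. It is classical that two adjacent edges of an α-critical graph lie on a chordless odd cycle [15, Chapter 12]. When the gap is small we can say more.

**Lemma 7.** *Suppose that $\varepsilon<2-\sqrt3$. Then:*

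1. *$G$ has no induced claw $K_{1,3}$ and no induced $C_4$.*
2. *If $(a,b,c)$ is an induced path and $\mathcal S$ is a witness of $ab$, then there are vertices $y\in\mathcal S$ and $x$ such that $(a,b,c,y,x)$ is a pentagon anticomplete to $\mathcal S\setminus\{y\}$.*

*Proof.* The assumption says that $\kappa>1/\sqrt3$. A claw with centre $b$ and leaves $x,y,z$ would give
$$3\kappa\le v_b^\top(v_x+v_y+v_z)\le\sqrt3.$$
An induced cycle $(a,b,c,d)$ would give $4\kappa\le(v_a+v_c)^\top(v_b+v_d)\le2$. Both are impossible, which proves statement 1.

For statement 2, note that $c$ has a neighbour $y\in\mathcal S$, as otherwise $\mathcal S\cup\{a,c\}$ would be a stable set of cardinality $\alpha+1$. In the same way $a$ has a neighbour $x$ in a witness of $bc$. The five vertices $x,a,b,c,y$ are distinct, and they form a path whose only possible chord is $xy$.

Suppose that $x$ and $y$ are non-adjacent. Discarding nonpositive terms and applying Lemma 6 six times, we obtain
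$$\begin{aligned}0&\le\|v_x-\sqrt3v_a+2v_b-\sqrt3v_c+v_y\|^2\\&\le12-2\sqrt3\Big(\langle x,a\rangle+\langle a,b\rangle+\langle b,c\rangle+\langle c,y\rangle+\big[\langle a,b\rangle+\langle a,y\rangle\big]+\big[\langle c,b\rangle+\langle c,x\rangle\big]\Big)\\&\le12-12\sqrt3\,\kappa<0.\end{aligned}$$
This contradiction shows that the five vertices form a pentagon.

Finally, consider $s\in\mathcal S\setminus\{y\}$. It is not on the pentagon and is not adjacent to $a$, $b$ or $y$. If it were adjacent to $c$ there would be a claw with leaves $b,y,s$. If it were adjacent to $x$ there would be a claw with leaves $a,y,s$. □

Consider a pentagon $C$ and a vertex $u\notin C$ in a graph satisfying statement 1. If $u$ is adjacent to a vertex of $C$, then it is also adjacent to one of that vertex's neighbours on $C$, as there is no claw. If $u$ is adjacent to both neighbours of a vertex of $C$, then it is adjacent to the vertex itself, as there is no induced $C_4$. So if $u$ has a neighbour in $C$, it is of one of three types, whose names we borrow from the theory of claw-free graphs [4]:

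- a *hat*, adjacent to exactly two consecutive vertices;
- a *clone*, adjacent to exactly three consecutive vertices;
- a *hub*, adjacent to all five vertices.

**Lemma 8.** *Suppose that $\varepsilon<2-\sqrt3$. Let $C=(1,2,3,4,5)$ be a pentagon anticomplete to a stable set $\mathcal U$ of cardinality $\alpha-2$, and let $u$ be a hat on the edge $12$. Then $u$ has a unique neighbour $s\in\mathcal U$, and every edge of $C$ has a hat adjacent to $s$. Moreover, the hat $x$ on $45$ can be chosen so that $(5,1,u,s,x)$ is a pentagon anticomplete to $(\mathcal U\setminus\{s\})\cup\{3\}$.*

*Proof.* The set $\mathcal U\cup\{u,3,5\}$ is too large to be stable, so $u$ has a neighbour $s\in\mathcal U$. A second such neighbour, together with $s$ and $1$, would give a claw at $u$.

Apply Lemma 7 to the path $(5,1,u)$ and the witness $\mathcal U\cup\{3\}$ of the edge $51$. Necessarily $y=s$, and we obtain the stated pentagon. Its vertex $x$ is outside $C$, as it is adjacent to $s$. It is adjacent to $5$ but not to $1$ or $3$, and so it is a hat on $45$. Repeating the argument with $x$ in place of $u$, we reach all five edges. □

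**Lemma 9.** *Suppose that $\varepsilon<2-\sqrt3$, that $G$ is connected and not complete, and that no two vertices have the same closed neighbourhood. Then $G$ is $C_5$ or the icosahedron.*

*Proof.* There is an induced path on three vertices, and so by Lemma 7 there is a tight pentagon. We consider two cases.

**Case 1: no tight pentagon has a hat.** Let $C=(1,\dots,5)$ be tight, with stable set $\mathcal U$. Suppose that $u$ is a clone, adjacent to $i-1,i,i+1$. It has no neighbour in $\mathcal U$, as there is no claw. Replacing $i$ by $u$ therefore gives another tight pentagon $C'$.

The neighbourhood of any further vertex, in $C$ or in $C'$, is empty, everything, or three consecutive vertices. Any two of these seven patterns differ in at least two positions. Hence that vertex is adjacent to $i$ if and only if it is adjacent to $u$. This gives the contradiction $N_G[i]=N_G[u]$, so there are no clones.

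Now suppose that $z$ is a hub, and let $\mathcal S$ be a witness of the edge $z1$. Then $\mathcal S$ is disjoint from $C$ and contains no hub, so it is anticomplete to $C$. This makes $\mathcal S\cup\{1,3\}$ a stable set of cardinality $\alpha+1$. There are thus no hubs either, and by connectedness $G=C$.

**Case 2: some tight pentagon has a hat.** We use the notation of Lemma 8, and choose for each edge of $C$ one hat adjacent to $s$, including $u$ and $x$. Hats on disjoint edges are non-adjacent, as there is no induced $C_4$. Two hats on consecutive edges are then both non-adjacent to a third hat, so they are adjacent, as there is no claw at $s$.

The vertex $2$ is a hat of the tight pentagon $(5,1,u,s,x)$, and its neighbour in the associated stable set is $3$. Applying Lemma 8 to this pentagon gives a hat $z$ on the edge $51$ which is adjacent to $3$. In particular $z$ is not adjacent to $s$. Being adjacent to $5$, $1$ and $3$, it is a hub of $C$. It is adjacent to none of the five hats of $C$, as there is no claw at $z$. Therefore $z$, $C$, the five hats and $s$ induce an icosahedron $H$.

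Let $w\notin V(H)$ have a nonempty set $\mathcal W$ of neighbours in $H$. For $v\in\mathcal W$, the neighbours of $v$ in $H$ form a pentagon. As there is no claw at $v$, the vertex $w$ is a clone or a hub of this pentagon.

Suppose that it is a clone for every $v\in\mathcal W$. Fix $v\in\mathcal W$, and let its neighbours in $\mathcal W$ be $a,b,c$, in this order. The neighbours of $b$ in $\mathcal W$ are then $a,v,c$. The third neighbour of $a$ in $\mathcal W$, besides $v$ and $b$, must be adjacent to $v$ or $b$, and so must be $c$. However, $a$ and $c$ are non-adjacent.

It follows that $\mathcal W\supseteq N_H[v]$ for some $v$. Every vertex of $H$ outside $N_H[v]$ forms a stable triple with two neighbours of $v$. Since there is no claw at $w$, we have $\mathcal W=N_H[v]$.

Replacing $v$ by $w$ gives another induced icosahedron, to which the same reasoning applies. Any two of the thirteen possible neighbourhoods, namely the empty set and the twelve closed neighbourhoods, differ in at least two positions. As in Case 1 we get the contradiction $N_G[v]=N_G[w]$. So there is no such $w$, and by connectedness $G=H$. □

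*Proof of Theorem 4.* By Lemma 2(3) and [6, Lemma 10] we may remove duplicate vertices. Given Lemma 9, it remains to compute the gaps of $C_5$ and the icosahedron.

Place their vertices at the vertices of the regular pentagon and the regular icosahedron of circumradius one. Lemma 2(2) applies with $\tau=(1+\sqrt5)/4$ and $\tau=1/\sqrt5$ respectively. In both cases it gives $\varepsilon\le\sqrt5-2$.

Both graphs contain a pentagon $(1,\dots,5)$. The matrix with entries $\cos(4\pi(i-j)/5)$ is positive semidefinite, and it is positive on the non-adjacent pairs of the pentagon. By Lemma 6,
$$0\le\sum_{i,j=1}^5\cos\frac{4\pi(i-j)}5\,\langle i,j\rangle\le5+10\kappa\cos\frac{4\pi}5.$$
Thus $\kappa\le(\sqrt5-1)/2$, or equivalently $\varepsilon\ge\sqrt5-2$. □

These two individual values were already known. That of $C_5$ is classical, and that of the icosahedron was found numerically in [8], see [18, Example 3.8].

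## 4 Irreducibility with respect to the positive semidefinite cone

A copositive matrix is irreducible with respect to $\mathcal{PSD}^n$ if and only if its minimal zeros span $\mathbb R^n$ [11, Theorem 4.5]. For a non-complete graph, the minimal zeros of $Z_G$ are the positive multiples of the vectors $e_{\mathcal A}$, with $\mathcal A$ a maximum stable set [6, Lemma 6]. So $Z_G$ is irreducible with respect to $\mathcal{PSD}^n$ exactly when these vectors span $\mathbb R^n$. This condition forces a positive gap, but the gap can be far smaller than in Section 3.

**Theorem 10.**

1. *If $G$ is a non-complete graph on $n$ vertices and $Z_G$ is irreducible with respect to $\mathcal{PSD}^n$, then $\gamma_0(G)\ge3^{-n/2}/n$.*
2. *For every $n\ge780$ there is such a graph with $\alpha(G)=3$ and $\gamma_0(G)\le2^{4-n/360}$.*

*Proof of statement 1.* Let $\alpha=\alpha(G)$. We may assume that $\varepsilon=\gamma_0(G)\le1$. Write $(\alpha+\varepsilon)(I+A_G)-E=P+N$, where $P\in\mathcal{PSD}^n$, and $N\in\mathcal N^n$ has zero diagonal. For every maximum stable set $\mathcal A$,
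$$e_{\mathcal A}^\top Pe_{\mathcal A}+e_{\mathcal A}^\top Ne_{\mathcal A}=\alpha\varepsilon.\tag{3}$$

First let $\alpha=2$. The complement of $G$ contains an odd cycle, as otherwise some $\pm1$ vector would be orthogonal to every $e_{\mathcal A}$. Hence some $2e_i$ is an alternating sum of at most $n$ of the vectors $e_{\mathcal A}$. The triangle inequality for the seminorm defined by $P$ gives $2\le2\sqrt{P_{ii}}\le n\sqrt{2\varepsilon}$. So $\varepsilon\ge2/n^2$, which suffices.

Now let $\alpha\ge3$ and $d=\alpha-1$. If $y$ is a unit vector supported on $\mathcal A$ and orthogonal to $e_{\mathcal A}$, then (3) gives $y^\top Ny\le\alpha\varepsilon/2$, and thus $y^\top Py\ge\alpha/2$. So $P$ has an orthonormal eigenbasis $w_1,\dots,w_n$ whose first $d$ eigenvalues are at least $\alpha/2$.

Let $B$ be an invertible matrix whose rows are of the form $e_{\mathcal A}^\top$. By (3) we have $\operatorname{tr}(BPB^\top)\le n\alpha\varepsilon$. Therefore
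$$\sum_{k\le d}\|Bw_k\|^2\le2n\varepsilon,\qquad\sum_{k\le n}\|Bw_k\|^2=n\alpha.$$
As $B$ is an integer matrix, Hadamard's inequality and the arithmetic–geometric mean inequality give
$$1\le(\det B)^2\le\Big(\frac{2n\varepsilon}d\Big)^d\Big(\frac{n\alpha}{n-d}\Big)^{n-d}\le\Big(\frac{2\mathrm e\,n\varepsilon}{d\alpha}\Big)^d\alpha^n\le(n\varepsilon)^d\alpha^n.$$
The result follows since $\alpha^{1/(\alpha-1)}\le\sqrt3$. □

For statement 2 we will chain together rotated copies of the set of 60 vectors
$$\Phi=\{\pm e_i\pm e_j:i\ne j\}\subset\mathbb R^6.$$
Each of these lies in a triple from $\Phi$ with sum zero, and the pairwise inner products in such a triple equal $-1$.

**Lemma 11.** *If $f:\Phi\to\mathbb R$ satisfies $f(u)+f(v)+f(w)=0$ whenever $u+v+w=0$, then $f$ is the restriction of a linear function.*

*Proof.* The even and odd parts of $f$ satisfy the same condition, so we treat them separately.

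Let $f$ be even, and let $a_1,\dots,a_5$ be signed unit vectors in distinct coordinates. The numbers $f(a_i-a_j)$ weight the edges of $K_5$ so that every triangle has weight zero. The four triangles of a $K_4$ show that disjoint edges have equal weights. Any two edges of $K_5$ are linked by a sequence of successively disjoint edges, so all weights are equal, and hence zero. Thus $f=0$.

Let $f$ be odd. For distinct $i,j,k$ we have
$$f(e_i+e_j)-f(e_i+e_k)=f(e_j-e_k)=f(e_i-e_k)-f(e_i-e_j).$$
So $t_i=\frac12\big(f(e_i+e_j)+f(e_i-e_j)\big)$ does not depend on $j$. Oddness then gives $f(e_i\pm e_j)=t_i\pm t_j$. □

The next lemma uses the reduction of denominators familiar from the exact synthesis of quantum circuits, see e.g. [2].

**Lemma 12.** *Let $x\in2^{-k}\mathbb Z^6$ with $\|x\|^2=2$. There are orthogonal images $\Phi_0=\Phi,\Phi_1,\dots,\Phi_k$ of $\Phi$ such that $x\in\Phi_k$ and each $\Phi_{j-1}\cap\Phi_j$ spans $\mathbb R^6$.*

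*Proof.* For $s\in\{0,\pm1\}^6$ with four nonzero entries, consider the reflection $R_sy=y-\frac12(s^\top y)s$. It permutes the members of $\Phi$ supported within the support of $s$, and it fixes those supported outside it. So $\Phi\cap R_s\Phi$ spans $\mathbb R^6$.

If $k\ge1$, then $y=2^kx$ has squared length divisible by four, and so has zero or four odd entries. If it has four, choose $s$ supported on them. The number $s^\top y$ is even, and changing one sign of $s$ changes it by 2 modulo 4. We can thus arrange that $s^\top y\equiv2\pmod4$, and then all entries of $R_sy$ are even.

In either case, the identity or some $R_s$ maps $x$ into $2^{-(k-1)}\mathbb Z^6$. The integer vectors of squared length two are exactly the members of $\Phi$. Hence $x\in R_1\cdots R_k\Phi$ for such maps $R_1,\dots,R_k$, and we take $\Phi_j=R_1\cdots R_j\Phi$. □

**Lemma 13.** *For every $k\ge2$ there are a set $X_k$ of $360k+60$ points, labels $\ell(w)\in\mathbb R^6$ of squared length two, and a family $\mathcal T_k$ of triples of points, such that:*

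1. *labels of distinct points in a common triple have inner product at most $-1+2^{-k}$, and in some triple the labels sum to zero;*
2. *the only function $X_k\to\mathbb R$ with sum zero on every triple is the zero function;*
3. *each point shares a triple with at most 500 other points.*

*Proof.* By Legendre's three-square theorem we can write $2^{k+2}-2=a^2+b^2+c^2$ with integers $a,b,c$. Put
$$x=2^{-k}(2^k-1,\,2^k-1,\,0,\,a,\,b,\,c),\qquad\rho=e_1+e_2,\qquad u=e_3-e_1,\qquad v=-e_2-e_3.$$
Then $\|x\|^2=2$, $x\ne\rho$, $\rho+u+v=0$ and $x^\top u=x^\top v=-1+2^{-k}$. The images of a nonzero vector under the signed permutation matrices span $\mathbb R^6$. We may therefore choose such matrices $g_1,\dots,g_6$ for which the vectors $g_i(x-\rho)$ form a basis.

Take $\Phi_1,\dots,\Phi_k$ from Lemma 12. Let $X_k$ be the disjoint union of $6k+1$ blocks of 60 points. One central block is labelled by $\Phi$. The others form six chains leading away from it, the $i$th chain being labelled by $g_i\Phi_1,\dots,g_i\Phi_k$. The family $\mathcal T_k$ consists of:

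- all triples whose labels sum to zero and which lie in one block or in two consecutive blocks;
- for each $i$, the triple formed by the point labelled $g_ix$ in the last block of chain $i$ and the points labelled $g_iu$ and $g_iv$ in the central block.

Statements 1 and 3 follow directly from this description.

Let $f$ have sum zero on every triple. By Lemma 11 it is a linear function of the label on each block. Two points with the same label in consecutive blocks complete a common pair to a triple, so $f$ agrees on them. The shared labels span $\mathbb R^6$, and thus a single linear function $\varphi$ describes $f$ on all blocks. The last six triples give $\varphi(g_i(x-\rho))=0$ for all $i$, and hence $\varphi=0$. □

*Proof of Theorem 10, statement 2.* Let $k=\lfloor(n-60)/360\rfloor\ge2$. Make two points of $X_k$ non-adjacent exactly when they share a triple. Lemma 2(2), with $\tau=(1-2^{-k})/2$, gives
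$$\nu^{(0)}\le3+\frac2{2^k-1}<4.$$
So the stability number is three and the triples are maximum stable sets. Their incidence vectors span, by Lemma 13(2).

Now duplicate vertices until there are $n$. The spanning property is kept, because a duplicate can replace its original in a maximum stable set. Finally, $2/(2^k-1)\le2^{2-k}\le2^{4-n/360}$. □

## 5 Higher levels of the hierarchy

We now return to cop-irreducible graphs, and show that Corollary 5 has no counterpart at any level $r\ge1$.

**Theorem 14.**

1. *For every $\alpha\ge3$ there is a cop-irreducible graph $G$ with stability number $\alpha$ such that $Z_G$ is extreme and $\gamma_1(G)=0$.*
2. *For every $\alpha\ge4$ there is a constant $c>0$ with the following property. For infinitely many $n$ there is a cop-irreducible graph $G$ with $n$ vertices and stability number $\alpha$ such that $Z_G$ is extreme and*
$$0<\gamma_{\alpha-3}(G)\le\dots\le\gamma_1(G)\le2^{-cn}.$$

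We will construct a graph which prevents exactness, and then embed it in a cop-irreducible graph. We first need a test for extremality, in the spirit of [7, Theorem 17].

Call a symmetric matrix $Y$ *balanced* for $G$ if it vanishes on the diagonal and on the edges, and if $\sum_{j\in\mathcal A}Y_{ij}=0$ for every maximum stable set $\mathcal A$ and every $i\in\mathcal A$. Subtracting two such equations shows that
$$Y_{ij}=Y_{ik}\quad\text{if }i\in\mathcal S\text{ and both }\mathcal S\cup\{j\}\text{ and }\mathcal S\cup\{k\}\text{ are maximum stable sets, with }j,k\notin\mathcal S.\tag{4}$$

**Lemma 15.** *Let $G$ be connected, α-critical and not complete. If its only balanced matrix is zero, then $Z_G$ is extreme.*

*Proof.* Let $Z_G=M+M'$ with $M,M'$ copositive, and let $\mathcal A$ be a maximum stable set. Both quadratic forms vanish at $e_{\mathcal A}$, so $Me_{\mathcal A}$ and $M'e_{\mathcal A}$ are nonnegative. Their sum has entries $\alpha(G)(|N_G[i]\cap\mathcal A|-1)$. Hence $(Me_{\mathcal A})_i=0$ whenever $|N_G[i]\cap\mathcal A|=1$.

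For an edge $ij$ with witness $\mathcal S$, applying this to $\mathcal S\cup\{i\}$ and $\mathcal S\cup\{j\}$ gives $M_{ii}=M_{ij}=M_{jj}$. By connectedness, $M$ is constant on the diagonal and the edges. Therefore $M-\mu Z_G$ is balanced for a suitable $\mu$, and so is zero. □

Fix $\alpha\ge4$ and $k$ with $2^k>\alpha^2$. We define a graph $F_k$ as follows. Start with a set $\mathcal A_0$ of $\alpha$ vertices. For each 3-subset $T\subset\mathcal A_0$, take a copy $X_T$ of $X_k$ and identify one of its zero-sum triples with $T$. The copies are otherwise disjoint. Two vertices are non-adjacent exactly when they lie together in one of the sets
$$(\mathcal A_0\setminus T)\cup T',\qquad\text{where }T'\text{ is a triple of }X_T.\tag{5}$$
Note that $\mathcal A_0$ is one of these sets.

**Lemma 16.** *The graph $F_k$ is α-covered, with $\alpha(F_k)=\alpha$ and $\gamma_0(F_k)\le\alpha^22^{-k}$. If $G$ has stability number $\alpha$ and contains $F_k$ as an induced subgraph, then $\gamma_{\alpha-3}(G)>0$, and every balanced matrix for $G$ vanishes on $V(F_k)\times V(F_k)$.*

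*Proof.* We split the proof into three parts.

**1. The gap of $F_k$.** We work in $\mathbb R^{\mathcal A_0}\oplus\mathbb R^4$. For each $T$, choose a linear isometry $\iota_T$ defined on $\mathbb R^6$ which sends the label of each $i\in T$ to $\sqrt3(e_i-e_T/3)$, and sends the orthogonal complement of these labels to $\mathbb R^4$. For $w\in X_T$ put
$$v_w=e_T/3+\iota_T(\ell(w))/\sqrt3.$$
This equals $e_w$ when $w\in T$, so the definitions for different $T$ agree. These are unit vectors with $e_{\mathcal A_0}^\top v_w=1$. By Lemma 13(1), non-adjacent vertices have inner product at most $\eta=2^{-k}/3$.

Applying Lemma 2(2) to the normalisations of $v_w-e_{\mathcal A_0}/\alpha$ gives
$$\nu^{(0)}(F_k)\le1+\frac{\alpha-1}{1-\alpha\eta}\le\alpha+\alpha^22^{-k}<\alpha+1.$$
So the sets (5) are maximum stable sets, and $F_k$ is α-covered.

**2. Balanced matrices.** By Lemma 13(2), a function on $X_T$ with the same sum on every triple is constant. If $Y$ is balanced and $i\in\mathcal A_0\setminus T$, this applies to $w\mapsto Y_{iw}$. Varying $T$ shows that $Y_{ij}$ is constant over $j\in\mathcal A_0\setminus\{i\}$, and it is therefore zero. Hence $Y_{iw}=0$ for all $i\in\mathcal A_0\setminus T$ and $w\in X_T$.

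On each triple $T'$ of $X_T$ we are left with a symmetric $3\times3$ matrix with zero diagonal and zero row sums, and such a matrix is zero. This accounts for all non-adjacent pairs of $F_k$.

**3. Inexactness.** As in [13, 18], we use the zeros of $Z_G$ to constrain a certificate. Let $r=\alpha-3$, and suppose that (1) holds for $M=Z_G$. Consider $\beta$ with support in $\mathcal A_0$.

At the incidence vector of a set (5), the left side of (1) is zero, so every term on the right is zero. Consequently $N_\beta$ vanishes on $\mathcal A_0\times\mathcal A_0$ and $P_\beta e_{\mathcal A_0}=0$. Moreover,
$$P_\beta(e_{\mathcal A_0\setminus T}+e_{T'})=0$$
whenever $T$ avoids the support of $\beta$ and $T'$ is a triple of $X_T$. By Lemma 13(2), the columns of $P_\beta$ indexed by such a $T$ are equal. At least three vertices of $\mathcal A_0$ are outside the support of $\beta$. So the principal submatrix of $P_\beta$ on $\mathcal A_0\setminus\operatorname{supp}\beta$ has all its entries equal to one number $c_\beta$.

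Let $\mathcal K\subset\mathcal A_0$ have cardinality $t\in\{1,\dots,\alpha-1\}$. If $\operatorname{supp}\beta\subseteq\mathcal K$, then
$$e_{\mathcal K}^\top P_\beta e_{\mathcal K}=e_{\mathcal A_0\setminus\mathcal K}^\top P_\beta e_{\mathcal A_0\setminus\mathcal K}=(\alpha-t)^2c_\beta.$$
The left side of (1) at $e_{\mathcal K}$ is $t^{r+1}(\alpha-t)$. Averaging over all such $\mathcal K$ and dividing by $\alpha-t$ gives
$$t^{r+1}=(\alpha-t)\sum_{\operatorname{supp}\beta\subseteq\mathcal A_0}c_\beta\binom t{|\operatorname{supp}\beta|}\Big/\binom\alpha{|\operatorname{supp}\beta|}.$$
Both sides are polynomials in $t$ of degree at most $r+1$, and they agree at $\alpha-1=r+2$ points. They are therefore identical, which is false at $t=\alpha$. □

The random choice of cliques in the next proof is adapted from Alon [1].

**Lemma 17.** *Fix $\alpha\ge3$ and $D$, and let $m$ be sufficiently large. Let $F$ be an α-covered graph with stability number $\alpha$ and at most $m$ vertices, of which at most $D$ have more than $D$ non-neighbours. Then $F$ is an induced subgraph of a cop-irreducible graph $G$ such that:*

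1. *$\alpha(G)=\alpha$ and $m\le|V(G)|\le(\alpha^2+2)m$;*
2. *$\nu^{(1)}(G)\le\nu^{(0)}(F)$;*
3. *every balanced matrix for $G$ vanishes outside $V(F)\times V(F)$.*

*The same holds when $F$ has no vertices, with $\nu^{(0)}(F)$ replaced by $\alpha$.*

*Proof.* We split the proof into five parts.

**1. Cells and palettes.** We create ordered sets of $\alpha$ vertices, called *cells*. There are $m$ *free* cells, each consisting of new vertices. For each $a\in V(F)$ there are also $\alpha$ cells *at* $a$, each consisting of $a$ followed by $\alpha-1$ new vertices. Each new vertex lies in just one cell.

All vertices so far will be called *left* vertices, and there are at most $(\alpha^2+1)m$ of them. Two of them are non-adjacent exactly when they share a cell or are non-adjacent vertices of $F$.

A *palette* consists of a possibly empty clique $Q$ of $F$ and a bijective colouring $\pi_C:C\to\{1,\dots,\alpha\}$ of each cell, subject to two rules:

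- if $a\in Q$, then the cells at $a$ are coloured identically, position by position;
- if $a\in V(F)\setminus Q$, then $a$ receives a different colour in each of its cells.

Call the left vertices outside $V(F)\setminus Q$ *pure*. A pure vertex has one colour, and every other left vertex has all $\alpha$ colours. Pure vertices of the same colour are adjacent.

**2. Choosing the palettes.** We claim that there are palettes $(Q_j,\pi^j)$, $j=1,\dots,q$, with $2\le q=O(\log m)$, such that:

- (a) any two adjacent left vertices are pure and equally coloured in some palette;
- (b) for all $j\ne j'$ and every permutation $\sigma$ of the colours, some free cell $C$ has $\pi_C^{j'}=\sigma\circ\pi_C^j$.

We choose the palettes independently at random. Call a vertex of $F$ *exceptional* if it has more than $D$ non-neighbours in $F$. Mark each vertex of $F$ independently with probability $1/2$. Let $Q$ consist of the marked exceptional vertices with no marked exceptional non-neighbour, together with the other marked vertices with no marked non-neighbour.

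Then $Q$ is a clique, and it contains any given clique of at most two vertices with probability at least $2^{-2D-2}$. Given $Q$, choose the colourings uniformly subject to the two rules.

Consider adjacent left vertices $x,y$. If they lie in two cells at the same vertex $a$, then $a\notin Q$ with probability at least $1/2$. In that event, since $\alpha\ge3$, at least one of the at most $(\alpha!)^\alpha$ admissible colourings of the cells at $a$ gives them equal colours. In all other cases both are pure with probability at least $2^{-2D-2}$, and their colours are then independent and uniform.

So each pair succeeds with probability at least some $p=p(\alpha,D)>0$. Take $q=\lceil3p^{-1}\ln m\rceil$. The probability that (a) or (b) fails is at most
$$(\alpha^2+1)^2m^2\cdot m^{-3}+q^2\alpha!\,(1-1/\alpha!)^m,$$
which is less than one for large $m$. This proves the claim.

To complete $G$, add for each $j$ a stable set $R_j=\{(j,1),\dots,(j,\alpha)\}$ of *right* vertices. Right vertices in different sets $R_j$ are adjacent. A left vertex is adjacent to $(j,t)$ exactly when it has the colour $t$ in palette $j$. For large $m$, the number of vertices is as stated.

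**3. The stability number and the bound.** We examine $G-N_G[i]$ for each type of vertex $i$.

- Let $i=(j,t)$. What remains is the rest of $R_j$ and the pure vertices of palette $j$ with colours other than $t$. Grouping these by colour covers them with $\alpha-1$ cliques.
- Let $i$ be a new left vertex, in the cell $C$. What remains is covered by the $\alpha-1$ cliques $\{y\}\cup\{(j,\pi_C^j(y)):1\le j\le q\}$, where $y\in C\setminus\{i\}$.
- Let $i=a\in V(F)$. What remains is $F-N_F[a]$, together with the new vertices in the cells at $a$ and $\alpha-1$ vertices from each $R_j$ with $a\in Q_j$. The first part is completely joined to the rest, because a non-neighbour of $a$ in $F$ is not pure when $a\in Q_j$. The rest is covered by $\alpha-1$ cliques, one for each remaining position in the cells at $a$.

Each of these graphs has stability number at most $\alpha-1$. The cells are stable, so $\alpha(G)=\alpha$. Statement 2 follows from Lemma 2(1), (4), (5) and Lemma 3.

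**4. Cop-irreducibility.** The right vertices induce a connected graph and every left vertex has a right neighbour, so $G$ is connected.

Every non-adjacent pair lies in a cell, in a maximum stable set of $F$, in some $R_j$, or in a stable set obtained from $R_j$ by replacing $(j,t)$ with a pure vertex of colour $t$. So $G$ is α-covered.

To see that $G$ is α-critical, we give a witness for each type of edge.

- Two adjacent left vertices are pure with a common colour $t$ in some palette $j$, by (a). Take $R_j\setminus\{(j,t)\}$.
- For an edge from $(j,t)$ to a vertex that is pure in palette $j$, again take $R_j\setminus\{(j,t)\}$.
- For an edge from $(j,t)$ to $a\in V(F)\setminus Q_j$, take $C\setminus\{a\}$, where $C$ is the cell at $a$ with $\pi_C^j(a)=t$.
- For an edge from $(j,t)$ to $(j',t')$, property (b) gives a vertex $x$ of a free cell $C$ with colours $t$ and $t'$ in these two palettes. Take $C\setminus\{x\}$.

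**5. Balanced matrices.** Let $Y$ be balanced, and fix a cell $C$ and an index $j$. Replace the vertices $x\in C$ by $(j,\pi_C^j(x))$ one at a time, in the order of the cell. Only the first vertex can fail to be pure, so every intermediate set is a maximum stable set. Repeated use of (4) gives
$$Y_{xy}=Y_{(j,\pi_C^j(x)),\,(j,\pi_C^j(y))}\qquad\text{for all }x,y\in C.$$
By (b), for $j\ne j'$ we therefore have $Y_{(j,s),(j,t)}=Y_{(j',\sigma(s)),(j',\sigma(t))}$ for every permutation $\sigma$. So on each $R_j$ the off-diagonal entries of $Y$ are all equal, and they vanish because the row sums do.

Thus $Y$ also vanishes on every cell. By (4) it vanishes on each non-adjacent pair consisting of a left and a right vertex. Only pairs within $F$ remain. □

*Proof of Theorem 14.* For statement 1, apply Lemma 17 with $F$ having no vertices, and then apply Lemma 15.

For statement 2, apply Lemma 17 to $F_k$ for large $k$, with $D=500+\alpha$ and $m=\binom\alpha3(360k+60)$. Its hypotheses hold by Lemma 16 and Lemma 13(3), since only the vertices of $\mathcal A_0$ can be exceptional. By Lemmas 16 and 17 the only balanced matrix of the resulting graph $G$ is zero, so $Z_G$ is extreme. The same lemmas give
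$$0<\gamma_{\alpha-3}(G)\le\gamma_1(G)\le\alpha^22^{-k}.$$
As $\alpha$ is fixed, $G$ has $\Theta(k)$ vertices, which completes the proof. □

## 6 Conclusion

We have shown that the difficulty observed in [6] is guaranteed at level zero. Every non-complete cop-irreducible graph has gap at least $\sqrt5-2$, and only the Horn matrix and its duplications attain this. If only irreducibility with respect to $\mathcal{PSD}^n$ is assumed, or if we move to any higher level, then a positive gap can be exponentially small in the number of vertices. A computation at fixed precision may then report a bound as exact when it is not.

We finish with two open problems. Firstly, we do not claim that the second constant in Theorem 4 is sharp. Its best value lies between $2-\sqrt3$ and $\gamma_0(C_7)<0.318$. Secondly, the odd cycles have $\gamma_0<1/2$, so no lower bound can grow without limit in the stability number. Does the infimum of $\gamma_0$ over cop-irreducible graphs with stability number $\alpha$ tend to $1/2$ as $\alpha\to\infty$?
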